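\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bB}{\bm{B}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bC}{\bm{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\cE}{{\cal E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}

\title{Gibbs learning of binary vectors by denoising:\\
the best fixed noise with few passes over the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We study samplers which draw a binary direction $\bB\in\{-1,+1\}^{N}$
from its posterior by reversing a noise process, in the Gaussian
scenario of unsupervised learning. A sampler has unlimited computing
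power and may take $e^{o(N)}$ steps, but it reads the data through
$o(N/\ln N)$ matrix-vector products in total. It is judged by the
variational loss used to train diffusion models. We find the exact
asymptotic infimum of this loss over \emph{all} data-independent noise
processes, however correlated or nonlinear. Independent spin flips,
reversed by message passing, approach it. For unbiased, sufficiently
oblate data the infimum exceeds the posterior entropy strictly before the
spinodal point of the replica equation. Close to that point an excess
remains even if the noise is adapted to the products already computed.
In the limit of flat data, spin flips have no excess loss up to one
quarter of the spinodal load, while Gaussian diffusion and masking have
one already at a vanishing fraction of it. The formula for the loss and
the failure before the spinodal are also proved for the planted Ising
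$p$-spin model, $p\geq3$.
\end{abstract}

\section{Introduction}
\label{intro}

A disordered model with binary degrees of freedom can be exactly solvable
and still be hard to sample. A popular way to attempt it is to destroy a
configuration with noise and then undo the noise step by step. Diffusion
models, stochastic localization and decimation all work in this way, and
they differ in the choice of noise. The purpose of this paper is to find
the best choice, and to show what even the best choice cannot do.

We work in the Gaussian scenario of unsupervised
learning~\cite{RVB,CV}. A direction $\bB$ is drawn uniformly from
$\{-1,+1\}^{N}$. The data are $M=\lfloor\alpha N\rfloor$ patterns, the
rows of a matrix $X$. Given $\bB$ they are independent, with law
\begin{equation}
\label{model}
{\cal N}\left(B\,\bB/\sqrt{N},\; I-A\,\bB\bB^{T}/N\right).
\end{equation}
Their projection on the preferential direction thus has mean $B$ and
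variance $1-A$. We take $A<1$, $A\neq0$, and let $N\to\infty$ at fixed
$A$, $B$, $\alpha$. \emph{Gibbs learning} means sampling from the
posterior law of $\bB$ given $X$.

Copelli and Van den Broeck~\cite{CV} computed the overlap of a Gibbs
sample with $\bB$ by the replica method. It solves
\begin{equation}
\label{replica}
q=\int{\cal D}z\,\tanh\left(\gamma(q)+z\sqrt{\gamma(q)}\right),
\qquad
\gamma(q)\equiv\alpha\left[B^{2}+\frac{A^{2}q}{1-Aq}\right],
\end{equation}
where ${\cal D}z$ is the standard Gaussian measure. They found first
order transitions when $B=0$ and $A$ is large enough. They could carry
out Gibbs learning only for $A=0$, where the posterior is a product
measure, and they concluded by calling for a link between such results
and computational complexity.

Denoising has since become a main route to provable sampling in
mean-field models~\cite{EMS,MW,Li}. The noise can be Gaussian, or consist
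of spin flips or erasures~\cite{SD,Austin}, or be an arbitrary observation
process~\cite{Mon}. Its weakness is also known. The noisy copy of $\bB$
acts as side information, and side information can induce a first order
transition where the original model has none. This was found for
decimation by Ricci-Tersenghi and Semerjian~\cite{RS}. Ghio, Dandi,
Krzakala and Zdeborov\'a~\cite{Ghio} predicted that it makes Gaussian
diffusion and autoregressive sampling fail before the spinodal
(dynamical) point, up to which Monte Carlo methods are expected to work.
For spherical spin glasses, Huang, Montanari and Pham~\cite{HMP} gave a
rigorous treatment of the threshold of stochastic localization, including
variants that observe tensor powers in Gaussian noise; see~\cite{DHMR}
for a recent account. These analyses concern particular families of
noise. They leave open whether some cleverer noise goes around the
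transition.

The question addressed here is therefore: among all noise processes, which
is the best, and how well does it do? We answer it for noise that does
not depend on the data, and for samplers that use $o(N/\ln N)$
matrix-vector products and $e^{o(N)}$ steps. The criterion is the
variational loss. The best loss has a closed form, and independent spin
flips approach it for all values of the parameters. For $B=0$ and
$A\geq0.9$ it exceeds the posterior entropy in a range of $\alpha$ where
eq.~\ref{replica} has only the trivial solution. The choice of noise
matters greatly: for $B=0$ and $A\to1$, spin flips work up to a value of
$\alpha$ that is larger by an unbounded factor than for Gaussian diffusion
or masking.

Section~\ref{samplers} defines the samplers and states the main theorem.
Section~\ref{crossing} proves an extremal property of spin flips, and
section~\ref{reading} determines what matrix-vector products reveal.
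The two are combined in section~\ref{best}. The consequences for Gibbs
learning are drawn in section~\ref{gibbs}, the $p$-spin model is treated
in section~\ref{pspin}, and section~\ref{conclusions} concludes.

\section{Sampling by denoising}
\label{samplers}

A \emph{noise process} is a sequence $S_{1},\ldots,S_{L}$ of random
elements of standard Borel spaces, with $S_{L}=\bB$. It is listed from
the most noisy to the clean end. We write $F_{k}=(S_{1},\ldots,S_{k})$,
and $p_{k}$ for the law of $S_{k}$ given $\bB$ and $F_{k-1}$. The noise
is \emph{fixed} if $F_{L}$ is independent of $X$ given $\bB$. Nothing
else is assumed, and the process may depend on $N$, $A$, $B$ and
$\alpha$. There are three standard examples.
\begin{itemize}
\item \emph{Gaussian diffusion.} $S_{k}=t_{k}\bB+W'_{t_{k}}$ for $k<L$,
with $W'$ a Brownian motion and $t_{1}<t_{2}<\cdots$ deterministic.
\item \emph{Masking.} $S_{k}$ shows the components of $\bB$ in a growing
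set of sites, chosen independently of $\bB$ and $X$.
\item \emph{Spin flips.} $S_{k-1}$ is obtained from $S_{k}$ by flipping
components independently. A component of $S_{k}$ agrees with that of
$\bB$ with probability $(1+\tanh h_{k})/2$, where
$0<h_{1}<\cdots<h_{L}=\infty$.
\end{itemize}

A \emph{sampler} generates $S_{1},\ldots,S_{L}$ in turn. Before step $k$
it may compute \emph{products} $Xv$ and $X^{T}u$. The vectors $u,v$ are
arbitrary measurable functions of $F_{k-1}$, of all earlier products and
of a random seed. From the same information the sampler then specifies a
law $Q_{k}$ and draws $S_{k}$ from it. Its \emph{loss} is measured by
feeding it the true noise process:
\begin{equation}
\label{loss}
\ell=\frac{1}{N}\sum_{k=1}^{L}\E\,\KL(p_{k}\,\|\,Q_{k}).
\end{equation}
This is the usual variational objective of diffusion
models~\cite{SD,Austin}. By the chain rule, the \emph{excess loss} is
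\begin{equation}
\label{excess}
\cE\equiv\ell-\frac{H(\bB|X)}{N}
=\frac{1}{N}\,\E\,\KL(\mbox{true }F_{L}\,\|\,\mbox{generated }F_{L})\geq0,
\end{equation}
where both laws are conditioned on $X$ and the seed. In particular
$N\cE$ is an upper bound on the mean relative entropy of the posterior
with respect to the law of the output.

We call a sequence of samplers \emph{economical} if the total number of
products is at most $K=o(N/\ln N)$ and $\ln L=o(N)$. Some restriction is
needed, because $N$ products reveal $X$ and then $\cE=0$ is possible.

We will also meet \emph{adaptive} noise, for which $p_{k}$ may depend on
the seed and on the products computed before step $k$. Examples are
anisotropic Gaussian noise, or an order of unmasking, chosen from the
current estimates. Eqs.~\ref{loss} and~\ref{excess} apply unchanged.

The answer involves a single spin $b$ with prior mean $\tanh h$, observed
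through $y=xb+\sqrt{x}\,z$. Its posterior variance is $\sech^{2}(h+y)$.
The density of $y$ relative to ${\cal N}(0,x)$ is
$e^{-x/2}\cosh(h+y)/\cosh h$, so the first two moments of this variance are
\begin{equation}
\label{epschi}
\eps(h,x)=\frac{e^{-x/2}}{\cosh h}\int{\cal D}z\,\sech(h+z\sqrt{x}),
\qquad
\chi(h,x)=\frac{e^{-x/2}}{\cosh h}\int{\cal D}z\,\sech^{3}(h+z\sqrt{x}).
\end{equation}
One has $\partial_{x}\eps=-\chi$ and $0<\chi\leq\eps\leq1$. For $h>0$,
$-2\leq\partial_{h}\eps<0$. Both functions vanish at $h=\infty$.
Eq.~\ref{replica} reads $1-q=\eps(0,\gamma(q))$.

The function $\gamma$ is strictly increasing on $[0,1]$. Put
$\gamma_{1}=\gamma(1)$, and let $\rho$ be the inverse of $\gamma$,
extended by $\rho(x)=0$ for $x\leq\gamma(0)$. For $0\leq x<\gamma_{1}$
define the continuous functions
\begin{equation}
\label{hc}
h_{c}(x)=\min\{h\geq0:\ \eps(h,x)\leq1-\rho(x)\},
\qquad
\bar{h}(x)=\max_{x'\leq x}h_{c}(x').
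\end{equation}
Note that $\eps(h_{c}(x),x)=\min\{\eps(0,x),1-\rho(x)\}$.

\begin{theorem}
\label{main}
Let $A<1$, $A\neq0$, $B\in\mathbb{R}$, $\alpha>0$, and
\begin{equation}
\label{lstar}
\ell_{*}=\ln2-\frac{1}{2}\int_{0}^{\gamma_{1}}\eps(\bar{h}(x),x)\,dx .
\end{equation}
\begin{enumerate}
\item[(a)] For every sequence of fixed noise processes and economical
samplers, $\liminf_{N}\ell\geq\ell_{*}$.
\item[(b)] For every $\delta>0$ there are a spin-flip process and a
sampler with $\limsup_{N}\ell\leq\ell_{*}+\delta$. Here $K$ and $L$ do
not depend on $N$, and the sampler uses $O(N^{2})$ arithmetic operations.
\end{enumerate}
\end{theorem}

The formula can be read as follows. Products with $X$ act like a Gaussian
observation of $\bB$ whose strength $x$ grows from $0$ to $\gamma_{1}$.
The information they supply is half the integral of the current squared
error. To get past the strength $x$, the sampler must already have error
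at most $1-\rho(x)$. The noise process has to bring it there, and should
give away no more than that. The next section shows that spin flips give
away the least.

\section{Binary vectors in Gaussian noise}
\label{crossing}

From now on $W$ denotes a Brownian motion in $\mathbb{R}^{N}$ which is
independent of everything else. The following lemma is a binary
counterpart of the single-crossing property of Gaussian inputs~\cite{GWSV},
in the spirit of the entropy inequality of Wyner and Ziv~\cite{WZ}.

\begin{lemma}
\label{single}
Let $T$ be any random element jointly distributed with $\bB$, and let
$e(x)=N^{-1}\E\,|\bB-\E[\bB\,|\,T,\,x\bB+W_{x}]|^{2}$. For every
$h\geq0$, the function $\max\{e(x)-\eps(h,x),0\}$ is nonincreasing in $x$.
\end{lemma}

\begin{proof}
By continuity we may take $h>0$. Fix $x>0$. Since
$\partial_{h}\eps\neq0$, we can choose $a,b$ so that
\[
f(h')=\chi(h',x)-a\,\eps(h',x)-b
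\]
has a zero of order at least two at $h'=h$. We claim that $a>0$ and
$f\geq0$.

By eq.~\ref{epschi}, $f(h')$ is a smooth positive multiple of
$\int\varphi(y)e^{h'y/x}dy$, where
\[
\varphi(y)=(\sech^{4}y-a\sech^{2}y-b)\,\cosh y\;e^{-y^{2}/2x}.
\]
Such an integral has at most as many real zeros, counted with
multiplicity, as $\varphi$ has changes of sign. This is Descartes' rule
for Laplace transforms~\cite{Karlin}. (Multiply by $e^{-h'y_{0}/x}$, with
$y_{0}$ a change of sign, differentiate, and use Rolle's theorem and
induction.)

Now $\varphi$ has at most four changes of sign, and the even function $f$
has double zeros at $\pm h$. Hence these zeros have order exactly two,
there are no others, and $\varphi$ has exactly four changes of sign. The
last fact forces $u^{2}-au-b$ to have two roots in $(0,1)$, so $a>0$ and
$-b>0$. Since $f(\infty)=-b$, the claim follows.

Let $\Sigma$ be the covariance matrix of $\bB$ given $T$ and
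$x\bB+W_{x}$. The posterior mean is a martingale in $x$ with diffusion
matrix $\Sigma$, which gives the standard identity
$-e'(x)=N^{-1}\E\,\mathrm{Tr}\,\Sigma^{2}$. Let $\tanh H_{i}$ be the mean
of $B_{i}$ given $T$ and all observed components except the $i$-th. The
noise on the $i$-th component is independent of these. Therefore
$\E\Sigma_{ii}=\E\,\eps(H_{i},x)$ and $\E\Sigma_{ii}^{2}=\E\,\chi(H_{i},x)$.
Dropping the off-diagonal terms,
\[
-e'(x)\geq\frac{1}{N}\sum_{i}\E\,\chi(H_{i},x)\geq a\,e(x)+b
=\chi(h,x)+a\,[e(x)-\eps(h,x)].
\]
Thus $e(x)-\eps(h,x)$ decreases wherever it is positive.
\end{proof}

\section{Reading the data}
\label{reading}

In this section the noise may be fixed or adaptive. We use the Gaussian
conditioning technique of~\cite{Bolt,BM}. That a few products amount to a
Gaussian observation of the signal is the idea behind the lower bounds for
estimation in~\cite{CMW,MWfirst}; see also~\cite{SER}. We need a version
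which holds in the presence of arbitrary side information.

\subsection{A single product}
\label{oneproduct}

By Gram--Schmidt we may assume that the vectors $v$ are orthonormal, and
likewise the vectors $u$. Let $V$ and $U$ be their current spans, and let
$\Pi$ denote orthogonal projections. Put
\begin{equation}
\label{defg}
r=\frac{|\Pi_{V}\bB|^{2}}{N},\qquad
g=\frac{B\bm{1}-AX\Pi_{V}\bB/\sqrt{N}}{1-Ar},\qquad
\beta=\frac{\Pi_{V}^{\perp}\bB}{\sqrt{N}} .
\end{equation}
Condition on $\bB$ and on the past of the run. The past depends on $X$
only through the products, so this is a linear conditioning of a Gaussian
matrix. In an orthonormal basis of $\mathbb{R}^{M}$ adapted to $U$, the
rows of $X$ are independent. Gaussian regression in each row shows that
the unseen block $\Pi_{U}^{\perp}X\Pi_{V}^{\perp}$ is Gaussian, with
\begin{equation}
\label{block}
\mbox{mean }\ (\Pi_{U}^{\perp}g)\,\beta^{T},\qquad
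\mbox{covariance }\ \Pi_{U}^{\perp}\otimes
\left(\Pi_{V}^{\perp}-\frac{A}{1-Ar}\,\beta\beta^{T}\right).
\end{equation}
The variance along $\beta$ is $(1-A)/(1-Ar)$, which is bounded away from
$0$ and $\infty$.

For a product $X^{T}u$, the new part $\Pi_{V}^{\perp}X^{T}u$ therefore has
mean $a^{\circ}\Pi_{V}^{\perp}\bB$, with amplitude
$a^{\circ}=u\cdot g/\sqrt{N}$. Its noise is standard Gaussian on
$V^{\perp}$, except in the one direction $\beta$.

For a product $Xv$, put $\theta=v\cdot\bB/\sqrt{N}$ and $r'=r+\theta^{2}$.
The new part is
\begin{equation}
\label{right}
\Pi_{U}^{\perp}Xv=\Pi_{U}^{\perp}
\left(\theta g+\sqrt{\frac{1-Ar'}{1-Ar}}\;z\right),
\end{equation}
with $z$ a fresh standard Gaussian vector in $\mathbb{R}^{M}$. Inserting
this in eq.~\ref{defg}, we see that $\Pi_{U}^{\perp}g$ changes by
$\Pi_{U}^{\perp}\kappa z$, where
\[
\kappa=\frac{-A\theta}{\sqrt{(1-Ar)(1-Ar')}},\qquad
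\kappa^{2}=\frac{\gamma(r')-\gamma(r)}{\alpha}.
\]
Let $\tilde{g}$ start from $B\bm{1}$ and receive the unprojected
increments $\kappa z$. Since $U$ only grows,
$\Pi_{U}^{\perp}g=\Pi_{U}^{\perp}\tilde{g}$ at all times. Moreover
$\tilde{g}$ is a martingale with isotropic Gaussian increments, of total
variance at most $\gamma_{1}/\alpha$ per component. Doob's inequality gives
\begin{equation}
\label{doob}
\E\max\left|\frac{|\tilde{g}|^{2}}{N}-\gamma(r)\right|=o(1),\qquad
\E\sum_{u}\max\left(u\cdot\tilde{g}-\sqrt{N}a_{u}^{\circ}\right)^{2}=O(K).
\end{equation}
The first maximum is over the whole run. The second is over the times
after the product with $u$, whose amplitude is $a_{u}^{\circ}$. Bessel's
inequality $\sum_{u}(u\cdot\tilde{g})^{2}\leq|\tilde{g}|^{2}$ now bounds
the running sum of squared amplitudes:
\begin{equation}
\label{clock}
\E\max\Big(\sum_{u}(a_{u}^{\circ})^{2}-\gamma(r)\Big)_{+}=o(1).
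\end{equation}

\subsection{The record}

We describe a run by a \emph{record}, a list of items of three kinds:
the $S_{k}$, in order; consecutive pieces of a continuous path
$(Y_{x})_{0\leq x\leq\gamma_{1}}$ in $\mathbb{R}^{N}$, with $Y_{0}=0$; and
\emph{idle} items. The kind of the next item, and the duration of the
next piece, are determined by the earlier items. Everything the sampler
knows when it specifies $Q_{k}$ is a function of the items before $S_{k}$.
We write $\cH_{x}$ for the record up to the moment at which the path
reaches time $x$.

\begin{lemma}
\label{record}
Every economical sampler, fed with the true noise process, has a record
with the following properties. Let $P$ be the joint law of $\bB$ and the
record.
\begin{enumerate}
\item[(a)] $\KL(P\|P^{\circ})=o(N)$ for a law $P^{\circ}$ of the following
form. The vector $\bB$ is uniform. Given $\bB$ and the earlier items,
$S_{k}$ has law $p_{k}$, a piece of $Y$ is a Brownian motion with drift
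$\bB$, and an idle item has a law that depends on the earlier items only.
\item[(b)] For each $x$ there is an $\cH_{x}$-measurable vector $\bC_{x}$
with $\E|\bB-\bC_{x}|^{2}\leq N(1-\rho(x))+o(N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list the items, and the cost of each in the chain rule for
$\KL(P\|P^{\circ})$. The seed, which is idle, and the $S_{k}$ cost nothing.

Before a product $Xv$ we enter $\hat{\theta}$, the number $\theta$ rounded
towards zero to a multiple of $N^{-3}$. This item is idle, with uniform
law under $P^{\circ}$, and costs $O(\ln N)$. The record then determines
$\bC=\sqrt{N}\sum\hat{\theta}v$, and $|\bC-\Pi_{V}\bB|\leq N^{-2}$.
Replacing $\Pi_{V}\bB$ by $\bC$ in eq.~\ref{defg} gives known quantities
$\hat{r}\leq r$ and $\hat{g}$. They satisfy $r-\hat{r}=O(N^{-5/2})$ and
$|g-\hat{g}|=O(N^{-5/2})(\sqrt{N}+\|X\|)$, and $\|X\|/\sqrt{N}$ has bounded
moments. Next we enter $\Pi_{U}^{\perp}Xv$ as an idle item. Its law under
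$P^{\circ}$ is eq.~\ref{right} with all quantities replaced by their
rounded versions. It costs $o(1)$.

For a product $X^{T}u$, put $a=u\cdot\hat{g}/\sqrt{N}$ and
\[
y=\Pi_{V}^{\perp}X^{T}u+a\,\bC+\Pi_{V}z',
\]
with $z'$ a fresh standard Gaussian vector. By eq.~\ref{block}, $y$ is
Gaussian. Its mean is $a\bB+O(N^{-2})$ in mean square, and its covariance
is the identity except in one direction. So its relative entropy with
respect to ${\cal N}(a\bB,I)$ is $O(1)$ on average. If $a=0$, we enter $y$
as an idle item. Otherwise we extend the path by a Brownian bridge of
duration $a^{2}$ and increment $ay$, from which the product can be
recovered. When $y\sim{\cal N}(a\bB,I)$ this piece is a Brownian motion
with drift $\bB$, so its cost is again $O(1)$.

Let $\Gamma=\sum a^{2}$ be the running length of the path.
Eq.~\ref{clock} holds with $\Gamma$ in place of the sum. Any part of the
path beyond time $\gamma_{1}$ is declared idle, and has no drift under
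$P^{\circ}$. This adds
$\frac{N}{2}\E(\Gamma_{\rm final}-\gamma_{1})_{+}+o(N)=o(N)$ to the cost.
If the path is shorter than $\gamma_{1}$ when $S_{L}=\bB$ has been entered,
we complete it by a Brownian motion with drift $\bB$, at no cost. The
total is $O(K\ln N)+o(N)=o(N)$, which proves (a).

For (b), let $\bC_{x}$ be the current $\bC$, or $\bB$ if $x$ is reached
during the final completion. In the first case $\Gamma\geq x$, so
eq.~\ref{clock} gives $r\geq\rho(x)-o(1)$ outside an event of vanishing
probability. Finally $|\bB-\bC|^{2}\leq N(1-r)+N^{-4}$.
\end{proof}

\section{The best noise}
\label{best}

\subsection{General results}

Here the noise may still be adaptive. Expectations are taken under $P$.
Although $P$ and $P^{\circ}$ may be nearly singular, concentration passes
from one to the other. Suppose that $Z_{1},\ldots,Z_{m}$ satisfy
$\E_{P^{\circ}}e^{\lambda Z_{k}}\leq e^{C\lambda^{2}N}$ for all real
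$\lambda$, with $\ln m=o(N)$. The entropy inequality gives
$\lambda\,\E\max_{k}|Z_{k}|\leq\KL(P\|P^{\circ})+\ln2m+C\lambda^{2}N$.
Taking $\lambda$ small,
\begin{equation}
\label{transfer}
\E\max_{k}|Z_{k}|=o(N).
\end{equation}
By Gaussian concentration, this applies to conditionally centered,
$O(\sqrt{N})$-Lipschitz functions of an increment of $Y$.

For a probability measure $\pi$ on $\mathbb{R}^{N}$ define the random
variable
\[
\cK_{s}(\pi)=\KL\Big({\cal N}(s\bB,sI)\,\Big\|\,
\int{\cal N}(s\bJ,sI)\,\pi(d\bJ)\Big).
\]
For a point mass at $\bC$ it equals $s|\bB-\bC|^{2}/2$. If $\pi$ is
determined by $T$, and $P_{T}$ is the law of $\bB$ given $T$, the chain
rule and data processing give
\begin{equation}
\label{golden}
0\leq\E\,\cK_{s}(\pi)-I(\bB;s\bB+W_{s}\,|\,T)\leq\E\,\KL(P_{T}\|\pi).
\end{equation}

Fix an integer $n$, and put $\delta=\gamma_{1}/n$ and $x_{j}=j\delta$.

\begin{lemma}
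\label{gain}
For an economical sampler, let $\pi_{j}$ be any $\cH_{x_{j}}$-measurable
probability measures on $[-1,1]^{N}$. Then
\[
N(\ln2-\ell)\leq\sum_{j=0}^{n-1}\E\,\cK_{\delta}(\pi_{j})+o(N).
\]
\end{lemma}

\begin{proof}
We may assume $\ell<\infty$. Define a third law $P'$ on records. The
$S_{k}$ are drawn from $Q_{k}$, and the idle items as under $P^{\circ}$.
On $[x_{j},x_{j+1}]$ the path is a Brownian motion whose drift is a hidden
vector drawn from $\pi_{j}$. We set $\bB=S_{L}$. With
$\Delta_{j}=Y_{x_{j+1}}-Y_{x_{j}}$, integrating out the hidden drifts
gives, $P$-almost surely,
\begin{align*}
\ln\frac{dP^{\circ}}{dP'}&=-N\ln2+\sum_{k}\ln\frac{dp_{k}}{dQ_{k}}(S_{k})
+\sum_{j}G_{j},\\
G_{j}&=\bB\cdot\Delta_{j}-\frac{\delta N}{2}
-\ln\int e^{\bJ\cdot\Delta_{j}-\delta|\bJ|^{2}/2}\,\pi_{j}(d\bJ).
\end{align*}
Hence $0\leq\KL(P\|P')=\KL(P\|P^{\circ})-N\ln2+N\ell+\sum_{j}\E\,G_{j}$.
Under $P^{\circ}$, given $\bB$ and $\cH_{x_{j}}$, the increment
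$\Delta_{j}$ has law ${\cal N}(\delta\bB,\delta I)$ and $G_{j}$ has mean
$\cK_{\delta}(\pi_{j})$. As $G_{j}$ is $2\sqrt{N}$-Lipschitz in
$\Delta_{j}$, eq.~\ref{transfer} completes the proof.
\end{proof}

\subsection{The lower bound}
\label{lower}

We prove Theorem~\ref{main}(a). Let $\mu_{k}$ be the law of $\bB$ given
$F_{k}$, and let $\mu_{k}^{y}(\bJ)\propto\mu_{k}(\bJ)e^{\bJ\cdot y}$. Let
$\tau_{j}$ be the number of the $S_{k}$ contained in $\cH_{x_{j}}$. We choose
\[
\pi_{j}=\mu_{\tau_{j}}^{Y_{x_{j}}},
\]
which is the law of $\bB$ given $\cH_{x_{j}}$ under $P^{\circ}$.

\paragraph*{Decoupling the noise from the data}
Because the noise is fixed, $P^{\circ}$ can be realized by drawing
$(\bB,F_{L})$ and an independent Brownian motion $Y_{x}-x\bB$ in advance,
and then disclosing them piece by piece. Put
$i_{k}(y)=\bB\cdot y-\ln\sum_{\bJ}\mu_{k}(\bJ)e^{\bJ\cdot y}$. Then
\[
\cK_{s}(\mu_{k}^{y})=\E_{W}\,i_{k}(y+s\bB+W_{s})-i_{k}(y),
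\]
which is $4\sqrt{N}$-Lipschitz in $y$. At $y=Y_{x_{j}}$, its mean under
$P^{\circ}$ given $(\bB,F_{L})$ is
$\cK_{x_{j}+s}(\mu_{k})-\cK_{x_{j}}(\mu_{k})$. We apply eq.~\ref{transfer}
to all $k\leq L$ at once and find, for each fixed $s>0$,
\begin{equation}
\label{decouple}
\E\,\cK_{s}(\pi_{j})=\E\,\cK_{x_{j}+s}(\mu_{\tau_{j}})
-\E\,\cK_{x_{j}}(\mu_{\tau_{j}})+o(N).
\end{equation}

Let $\tau=(\tau_{0},\ldots,\tau_{n-1})$ and $T_{j}=(\tau,F_{\tau_{j}})$.
On the event $\tau=t$, Bayes' formula gives
$P_{T_{j}}\leq\mu_{t_{j}}/P(\tau=t\,|\,F_{t_{j}})$. By Jensen's inequality,
\[
\E\,\KL(P_{T_{j}}\|\mu_{\tau_{j}})
\leq\ln\sum_{t}\E\,\frac{\bm{1}\{\tau=t\}}{P(\tau=t\,|\,F_{t_{j}})}
\leq n\ln(L+1)=o(N).
\]
Let $e_{j}(x)$ be the function of Lemma~\ref{single} for $T=T_{j}$. It is
nonincreasing in $x$ and in $j$. The I-MMSE identity~\cite{GSV} says that
$I(\bB;x\bB+W_{x}|T_{j})=\frac{N}{2}\int_{0}^{x}e_{j}$. So
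eqs.~\ref{golden} and~\ref{decouple} give
\begin{equation}
\label{key}
\E\,\cK_{s}(\pi_{j})=\frac{N}{2}\int_{x_{j}}^{x_{j}+s}e_{j}(x)\,dx+o(N).
\end{equation}

\paragraph*{The error at the grid points}
Now use eq.~\ref{golden} with $T=\cH_{x_{j}}$, once for $\pi_{j}$ and once
for the point mass at $\bC_{x_{j}}$. The chain rule gives
$\E\,\KL(P_{T}\|\pi_{j})\leq\KL(P\|P^{\circ})$. With
Lemma~\ref{record} we obtain
\[
\E\,\cK_{s}(\pi_{j})\leq\frac{sN}{2}\,(1-\rho(x_{j}))+o(N).
\]
Comparison with eq.~\ref{key} shows that, for every fixed $s>0$,
\begin{equation}
\label{constraint}
e_{j}(x_{j}+s)\leq1-\rho(x_{j})+o(1).
\end{equation}

\paragraph*{Propagating the bound}
Trivially $e_{j}(x)\leq\eps(0,x)$. Since $|\partial_{x}\eps|\leq1$,
eq.~\ref{constraint} yields
$e_{j}(x_{j}+s)\leq\eps(h_{c}(x_{j}),x_{j}+s)+s+o(1)$.
Lemma~\ref{single} carries this inequality to all larger $x$, and $s$ is
arbitrary. Therefore
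\[
\limsup_{N}e_{i}(x)\leq\eps(h_{c}(x_{j}),x)\qquad
\mbox{for } i\geq j,\ x>x_{j}.
\]
Lemma~\ref{gain}, eq.~\ref{key} with $s=\delta$, and Fatou's lemma give
\[
\limsup_{N}\,(\ln2-\ell)\leq\frac{1}{2}\int_{0}^{\gamma_{1}}
\min_{j:\,x_{j}<x}\eps(h_{c}(x_{j}),x)\,dx .
\]
As $n\to\infty$ the integrand tends to $\eps(\bar{h}(x),x)$, by continuity
of $h_{c}$. \qed

\subsection{Spin flips}
\label{flips}

We prove Theorem~\ref{main}(b). Let $S$ be a flipped copy of $\bB$ at
level $h\in(0,\infty)$. Define
\[
x^{0}=0,\qquad q^{t}=1-\eps(h,x^{t}),\qquad x^{t+1}=\gamma(q^{t}),\qquad
a_{t}=\sqrt{x^{t+1}-x^{t}} .
\]
We have $q^{0}>0$, and both $q^{t}$ and $x^{t}$ increase strictly. The
limit $x_{*}(h)$ of $x^{t}$ is nondecreasing in $h$, satisfies
$h_{c}(x_{*}(h))=h$, and tends to $\gamma_{1}$ as $h\to\infty$.

The denoiser is approximate message passing~\cite{BM} in the orthogonalized
form of~\cite{Bolt,MWfirst}. Start with $Y^{0}=0$ and $U=V=\{0\}$. In round
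$t$, put $m^{t}=\tanh(hS+Y^{t})$ componentwise, compute $Xm^{t}$, and add
$m^{t}$ to $V$. Let $u^{t}$ be the unit vector along
$\Pi_{U}^{\perp}(B\bm{1}-AXm^{t}/\sqrt{N})$. Compute $X^{T}u^{t}$, add
$u^{t}$ to $U$, and set
\begin{equation}
\label{amp}
Y^{t+1}=Y^{t}+a_{t}\left(\Pi_{V}^{\perp}X^{T}u^{t}+a_{t}m^{t}\right).
\end{equation}
We claim that for every fixed $t$, in probability,
\begin{equation}
\label{se}
Y^{t}=x^{t}\bB+\sum_{s<t}a_{s}z^{s}+o(\sqrt{N}),\qquad
a^{\circ}_{u^{s}}\to a_{s}\quad(s<t),
\end{equation}
where the $z^{s}$ are standard Gaussian vectors, independent of each other
and of $(\bB,S)$.

Assume this for $t$. Up to $o(\sqrt{N})$, the vectors $m^{s}$, $s\leq t$,
are then successive posterior means of $\bB$ in a product channel. By the
law of large numbers, $m^{s}\cdot\bB/N$ and $m^{s}\cdot m^{s'}/N$ tend to
$q^{s}$ for $s\leq s'\leq t$. The limiting Gram matrix is nonsingular,
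because the $q^{s}$ are positive and distinct. Hence
$\Pi_{V}\bB=m^{t}+o(\sqrt{N})$ and $r\to q^{t}$. By eq.~\ref{doob},
\[
\frac{|\Pi_{U}^{\perp}g|^{2}}{N}
=\frac{|\tilde{g}|^{2}-\sum_{s<t}(u^{s}\cdot\tilde{g})^{2}}{N}
\to\gamma(q^{t})-x^{t}=a_{t}^{2}>0 .
\]
By eq.~\ref{defg}, $u^{t}$ is asymptotically the direction of
$\Pi_{U}^{\perp}g$, so $a^{\circ}_{u^{t}}\to a_{t}$. Eq.~\ref{block} now
gives $\Pi_{V}^{\perp}X^{T}u^{t}=a_{t}(\bB-m^{t})+z^{t}+o(\sqrt{N})$, with
$z^{t}$ fresh. This proves the claim for $t+1$. Since
$|Y^{t}|=O(\|X\|+\sqrt{N})$, the error in eq.~\ref{se} is also
$o(\sqrt{N})$ in the mean.

Take the levels $h_{k}=k\delta'$ for $0\leq k<L$, and $h_{L}=\infty$. Let
$Q_{1}$ be uniform. At step $k\geq2$, run $t$ rounds of the denoiser on
$S_{k-1}$. Let $Q_{k}$ be the average of $p_{k}$ when $\bB$ is drawn from
the product measure with means $m^{t}$. It is itself a product measure.

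The $k$-th term of eq.~\ref{loss} is a sum over sites of functions which
are $2$-Lipschitz in $Y_{i}^{t}$. Let $I(h,x)$ be the information about a
uniform spin carried by a flipped copy at level $h$ together with a
Gaussian observation of strength $x$. By eq.~\ref{se}, the $k$-th term,
divided by $N$, tends to $I(h_{k},x^{t})-I(h_{k-1},x^{t})$.

Put $x^{(1)}=0$ and $x^{(k)}=x_{*}(h_{k-1})$ for $k\geq2$. We let
$N\to\infty$ and then $t\to\infty$, and sum by parts, using
$\partial_{x}I=\eps/2$, $I(0,0)=0$ and $I(\infty,x)=\ln2$:
\[
\ell\to\sum_{k=1}^{L}\left[I(h_{k},x^{(k)})-I(h_{k-1},x^{(k)})\right]
=\ln2-\frac{1}{2}\sum_{k=1}^{L-1}\int_{x^{(k)}}^{x^{(k+1)}}
\eps(h_{k},x)\,dx .
\]
For $x\geq x^{(k)}$ we have $\bar{h}(x)\geq h_{k-1}$, so the integrand is
at least $\eps(\bar{h}(x),x)-2\delta'$. Also $x^{(L)}\to\gamma_{1}$ as
$L\to\infty$. It remains to choose $\delta'$ small, and then $L$ and $t$
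large. \qed

\section{Gibbs learning}
\label{gibbs}

From here on the data are oblate, $0<A<1$, which is the case with first
order transitions. The entropy $H(\bB|X)/N$ then converges to
\begin{equation}
\label{entropy}
s_{G}=\max_{0\leq x_{0}\leq\gamma_{1}}\left[\ln2
-\frac{1}{2}\int_{0}^{x_{0}}\eps(0,x)\,dx
-\frac{1}{2}\int_{x_{0}}^{\gamma_{1}}(1-\rho(x))\,dx\right].
\end{equation}
This is the replica entropy of~\cite{CV}, written as an area in the manner
of~\cite{MMU}. In the appendix we deduce it from the theorem of Barbier
\emph{et al.}~\cite{BKMMZ} on generalized linear models.

\begin{theorem}
\label{criterion}
Let $0<A<1$. The infimum of the asymptotic excess loss, over all fixed
noise processes and economical samplers, is $\Delta=\ell_{*}-s_{G}$. It
vanishes if and only if $h_{c}$ is nondecreasing. In that case, for every
$\delta>0$, a spin-flip sampler with $O(N^{2})$ operations achieves
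$\E\,\KL(\mbox{\rm posterior}\,\|\,\mbox{\rm output})\leq\delta N$ for
large $N$.
\end{theorem}

\begin{proof}
The first and last statements follow from Theorem~\ref{main} and
eq.~\ref{excess}. Further,
\[
2\Delta=\min_{x_{0}}\left\{\int_{0}^{x_{0}}[\eps(0,x)-\eps(\bar{h}(x),x)]\,dx
+\int_{x_{0}}^{\gamma_{1}}[1-\rho(x)-\eps(\bar{h}(x),x)]\,dx\right\}.
\]
Both integrands are at least $\eps(h_{c}(x),x)-\eps(\bar{h}(x),x)\geq0$.
So $\Delta=0$ forces $\bar{h}=h_{c}$. Conversely, if $h_{c}$ is
nondecreasing, both integrals vanish when $x_{0}$ is its last zero.
\end{proof}

Where $h_{c}>0$ we may differentiate $\eps(h_{c}(x),x)=1-\rho(x)$. The
criterion becomes
\begin{equation}
\label{stability}
\chi(h_{c}(x),x)\,\gamma'(q)\leq1\qquad
\mbox{whenever } x=\gamma(q) \mbox{ and } h_{c}(x)>0 .
\end{equation}

\subsection{The unbiased case}

Let $B=0$. Then $q=0$ always solves eq.~\ref{replica}, and it becomes
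unstable at $\alpha_{G}=A^{-2}$. Define the spinodal point and the
threshold for denoising by
\[
\alpha_{d}=\inf\{\alpha:\ \mbox{eq.~\ref{replica} has a solution } q>0\},
\qquad
\alpha_{c}=\inf\{\alpha:\ \Delta>0\}.
\]
Since $\chi\leq1$, eq.~\ref{stability} holds for small $\alpha$, so
$\alpha_{c}>0$. For $\alpha<\alpha_{d}$ the function
\[
D(x)=\eps(0,x)-1+\rho(x)
\]
is positive on $(0,\gamma_{1}]$. The maximum in eq.~\ref{entropy} is then
at $x_{0}=0$:
\begin{equation}
\label{para}
s_{G}=\ln2-\frac{1}{2}\int_{0}^{\gamma_{1}}(1-\rho(x))\,dx .
\end{equation}

\begin{theorem}
\label{window}
Let $B=0$ and $0<A<1$, and consider economical samplers.
\begin{enumerate}
\item[(a)] Suppose that $\alpha_{d}<\alpha_{G}$, which is true for
$A\geq0.9$. There is $\alpha'<\alpha_{d}$ such that
$\liminf_{N}\cE>0$ for $\alpha'<\alpha<\alpha_{d}$, for every noise
process, fixed or adaptive. In particular $\alpha_{c}<\alpha_{d}$.
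\item[(b)] Suppose that $A>1/2$ and $8(1-A)/A<\alpha<\alpha_{d}$. Then
$\liminf_{N}\cE>0$ for Gaussian diffusion and for masking, with any
schedule.
\end{enumerate}
In both cases the lower bound depends only on $A$ and $\alpha$.
\end{theorem}

\begin{proof}
(a) At $\alpha=\alpha_{G}$ we have $\gamma(A)=A/(1-A^{2})$, which exceeds
$-2\ln(1-A)$ when $A\geq0.9$. Since $\eps(0,x)\leq e^{-x/2}$, it follows
that $D(\gamma(A))<0$, also for slightly smaller $\alpha$. Thus
$\alpha_{d}<\alpha_{G}$.

Let $m^{j}=\E[\bB|\cH_{x_{j}}]$ and $e^{j}=\E|\bB-m^{j}|^{2}/N$. Lemma~\ref{gain}
with point masses, and Lemma~\ref{record}(b), give
\[
\ln2-\ell\leq\frac{\delta}{2}\sum_{j}e^{j}+o(1),\qquad
e^{j}\leq1-\rho(x_{j})+o(1).
\]
We show that an early advantage over the plain Gaussian channel cannot
disappear. Let $i>j$ and $s=x_{i}-x_{j}$, and put
\[
\phi(m)=\eps(\artanh m,s)=e^{-s/2}\int{\cal D}z\,
\frac{1-m^{2}}{\cosh(z\sqrt{s})+m\sinh(z\sqrt{s})}.
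\]
Its second derivative is
$-2e^{-s/2}\int{\cal D}z\,[\cosh(z\sqrt{s})+m\sinh(z\sqrt{s})]^{-3}$.
This is bounded, and at most $-2c$, where $c>0$ is uniform in $|m|\leq1$,
$s\leq\gamma_{1}$ and $\alpha\leq\alpha_{d}$.

Estimate $B_{l}$ by $\tanh(\artanh m^{j}_{l}+Y_{x_{i},l}-Y_{x_{j},l})$.
Eq.~\ref{transfer} gives $e^{i}\leq\langle\phi(m^{j}_{l})\rangle+o(1)$,
where the brackets denote expectation and average over the sites $l$.
Let $m^{\circ}_{l}=\tanh Y_{x_{j},l}$. Eq.~\ref{transfer} also gives, up
to $o(1)$,
\[
\langle\phi(m^{\circ}_{l})\rangle=\eps(0,x_{i}),\qquad
\langle\phi'(m^{\circ}_{l})(B_{l}-m^{\circ}_{l})\rangle=0,\qquad
\langle(B_{l}-m^{\circ}_{l})^{2}\rangle=\eps(0,x_{j}).
\]
In the second identity $B_{l}$ may be replaced by its conditional mean
$m^{j}_{l}$. The third implies
$\langle(m^{j}_{l}-m^{\circ}_{l})^{2}\rangle=\eps(0,x_{j})-e^{j}+o(1)
\geq D(x_{j})-o(1)$. Expanding $\phi$ around $m^{\circ}_{l}$, we obtain
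\[
e^{i}\leq\eps(0,x_{i})-c\,D(x_{j})+o(1).
\]
We combine the two bounds on $e^{i}$ with eq.~\ref{para} and let
$n\to\infty$. For $\alpha<\alpha_{d}$,
\begin{equation}
\label{adaptive}
\liminf_{N}\cE\geq\frac{1}{2}\int_{0}^{\gamma_{1}}
\Big[c\max_{x'\leq x}D(x')-D(x)\Big]_{+}dx .
\end{equation}
Now $1-\eps(0,x)\leq x$ and $\gamma'(0)=\alpha/\alpha_{G}$. So $D>0$ on an
interval $(0,x']$, uniformly for $\alpha$ near $\alpha_{d}<\alpha_{G}$.
Letting $\alpha\downarrow\alpha_{d}$, we see that at $\alpha=\alpha_{d}$
the function $D$ has a zero beyond $x'$. The integral in
eq.~\ref{adaptive} is therefore positive at $\alpha_{d}$, and it is
continuous in $\alpha$.

(b) We return to eq.~\ref{decouple}. For Gaussian diffusion,
$\cK_{x}(\mu_{k})$ is a sum of $N$ independent bounded terms, each of mean
$\frac{1}{2}\int_{0}^{x}\eps(0,t_{k}+x')dx'$, with $t_{L}=\infty$. By
Hoeffding's inequality and $\ln L=o(N)$, eq.~\ref{key} holds with $e_{j}(x)$
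replaced by $\E\,\eps(0,t_{\tau_{j}}+x)$. For masking it holds with
$\eps(0,x)$ times the mean fraction of sites hidden at step $\tau_{j}$.

In both cases the new $e_{j}$ is nonincreasing in $j$ and satisfies
eq.~\ref{constraint}. By eq.~\ref{epschi}, $e^{x/2}e_{j}(x)$ is
nonincreasing in $x$. Using this in place of Lemma~\ref{single},
\[
\liminf_{N}\cE\geq\frac{1}{2}\int_{0}^{\gamma_{1}}
\Big[1-\rho(x)-\min_{x'\leq x}(1-\rho(x'))\,e^{-(x-x')/2}\Big]dx .
\]
This is positive if $(1-\rho(x))e^{x/2}$ increases somewhere, that is, if
$(1-q)\gamma'(q)>2$ for some $q$. At $1-q=(1-A)/A$ the left side equals
$\alpha A/(4(1-A))$.
\end{proof}

\subsection{Asymptotics}

For nearly flat data the thresholds can be found explicitly.

\begin{theorem}
\label{asymptotics}
Let $B=0$, $\eta=1-A$ and $\Lambda=\ln(1/\eta)$. As $A\to1$,
\[
\alpha_{c}\sim\tfrac{1}{2}\,\eta\Lambda,\qquad \alpha_{d}\sim2\,\eta\Lambda .
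\]
\end{theorem}

Spin flips thus have arbitrarily small excess loss up to one quarter of
$\alpha_{d}$, asymptotically. By Theorem~\ref{window}(b), economical
samplers based on Gaussian diffusion or masking fail already just above
$8\eta/A$.

\begin{proof}
Write $d=1-q$. The nonzero solutions of eq.~\ref{replica} are parametrized
by $x>0$ through
\[
d=\eps(0,x),\qquad \alpha=\frac{x(\eta+Ad)}{A^{2}(1-d)} .
\]
We have $1-d\leq x$, $d\leq e^{-x/2}$, and $d=e^{-x/2+o(x)}$ for large $x$.
Fix a small $c>0$. For $x\leq(2-c)\Lambda$ we get
$\alpha\geq d\geq\eta^{1-c/2+o(1)}\gg\eta\Lambda$. For larger $x$ we get
$\alpha\geq(2-c)\eta\Lambda$. The choice $x=2\Lambda+2\ln\Lambda$ gives
$\alpha\sim2\eta\Lambda$. This settles $\alpha_{d}$.

For $\alpha_{c}$, the inequality $\sech y\leq\min\{1,2e^{-y}\}$ in
eq.~\ref{epschi} gives
\begin{equation}
\label{upper}
\eps(h,x),\ \chi(h,x)\leq16\,e^{-(1+\nu)h+(\nu^{2}-1)x/2},
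\end{equation}
with $0\leq\nu\leq1$ for $\eps$ and $0\leq\nu\leq3$ for $\chi$. In the
other direction, $\sech y\geq e^{-y}$ for $y\geq0$ gives
$\eps(h,x)\geq e^{-2h}/2$ when $h\geq x$. With $x=\gamma(q)$, monotonicity
in $h$ therefore shows that
\begin{equation}
\label{lowerh}
2d\,e^{2x}<1\quad\Rightarrow\quad e^{-2h_{c}(x)}\leq2d .
\end{equation}

Let $\alpha\leq a\eta\Lambda$ with $a<1/2$. We check eq.~\ref{stability}.
Put $w=\alpha A/(\eta+Ad)$. Then $x\leq w\leq a\Lambda$,
$d\gamma'(q)\leq w$ and $d\leq\alpha/w$. If $w\leq1$, it suffices to use
$\chi\leq\eps=d$. If $w>1$, choose $\nu\in(1,3]$ with $(1+\nu)a<1$. Then
$de^{(1+\nu)x}\leq a\Lambda\,\eta^{1-(1+\nu)a}$, and
eqs.~\ref{upper} and~\ref{lowerh} give
\[
\chi\,\gamma'(q)\leq64\,w\left(de^{(1+\nu)x}\right)^{(\nu-1)/2}\to0,
\]
uniformly. Hence $\Delta=0$ for all these $\alpha$ once $\eta$ is small.

Now let $\alpha=a\eta\Lambda$ with $a>1/2$. At $d=\eta\Lambda$ we have
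$x\leq a$, so $h_{c}\geq(\frac{1}{2}-o(1))\Lambda$ by eq.~\ref{lowerh}.
Next take $d=c\eta$, with $c$ so small that $u=a/(1+c)>1/2$. Here
$x\sim u\Lambda$, and eq.~\ref{upper} gives
\[
h_{c}\leq\left[\frac{1}{1+\nu}-\frac{(1-\nu)u}{2}\right]_{+}\Lambda+o(\Lambda).
\]
The bracket is less than $1/2$ when $\nu<1$ is close to $1$. So $h_{c}$ is
smaller at the larger value of $x$, and $\Delta>0$.
\end{proof}

\section{The planted $p$-spin model}
\label{pspin}

The proofs used the Gaussian scenario only through Lemma~\ref{record},
eq.~\ref{se} and eq.~\ref{entropy}. We now establish these for one of the
test cases of~\cite{Ghio}. Let the data be the tensor
$X=\lambda N^{-(p-1)/2}\bB^{\otimes p}+Z$, where $Z$ is a standard Gaussian
vector in the space $\Sym^{p}(\mathbb{R}^{N})$ of symmetric tensors. The
posterior is the planted Ising $p$-spin model at inverse temperature
$\lambda$. A product now means the gradient of
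$\langle X,\bJ^{\otimes p}\rangle$ at a chosen point $\bJ\in\mathbb{R}^{N}$.

\begin{theorem}
Let $p\geq3$, $\lambda>0$ and $\gamma(q)=p\lambda^{2}q^{p-1}$.
Theorems~\ref{main} and~\ref{criterion} hold for this model, with
$O(N^{p})$ operations in place of $O(N^{2})$. Let $\lambda_{d}$ be the
least $\lambda$ for which $1-q=\eps(0,\gamma(q))$ has a solution $q>0$. On
some interval $(\lambda',\lambda_{d})$, every economical sampler has
$\liminf_{N}\cE>0$, for fixed as well as adaptive noise.
\end{theorem}

\begin{proof}
Let $V$ be the span of the points chosen so far. There is an orthogonal
decomposition
$\Sym^{p}(\mathbb{R}^{N})=\bigoplus_{k}\Sym^{p-k}(V)\otimes\Sym^{k}(V^{\perp})$.
Gradients at points of $V$ depend only on the components of $X$ with
$k\leq1$, and we let the record contain all of these. Given $\bB$ and the
past, the noise in the other components is standard Gaussian.

When $V$ grows by one dimension to $V'$, we enter $\hat{\theta}$ as before.
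The newly exposed components lie in two subspaces. The first is contained
in $\Sym^{p}(V')$. The mean there is a function of $\Pi_{V'}\bB$, so the
record determines it to within $O(N^{-2})$. We enter this part as an idle
item, at cost $o(1)$. The second subspace is
$[\Sym^{p-1}(V')\ominus\Sym^{p-1}(V)]\otimes V'^{\perp}$. The mean there is
$\zeta\otimes\Pi_{V'}^{\perp}\bB$, where
\[
\zeta=\lambda\sqrt{p}\,N^{-(p-1)/2}\left[(\Pi_{V'}\bB)^{\otimes(p-1)}
-(\Pi_{V}\bB)^{\otimes(p-1)}\right],\qquad
|\zeta|^{2}=\gamma(r')-\gamma(r).
\]
Let $\hat{\zeta}$ be the same tensor computed from the rounded overlaps.
The contraction with $\hat{\zeta}/|\hat{\zeta}|$ plays the role of
$\Pi_{V}^{\perp}X^{T}u$, with amplitude $a=|\hat{\zeta}|$. The remaining
components (all of them if $\hat\zeta=0$) have mean $O(N^{-2})$ and are
idle. The length of the path is $\gamma(\hat{r})\leq\gamma(r)$, and
Lemma~\ref{record} follows as before.

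In eq.~\ref{amp} use the same contraction, with $\hat{\zeta}$ computed from
$m^{t}$ and its projection on the previous $V$. This takes two gradients.
As before $\Pi_{V'}\bB=m^{t}+o(\sqrt{N})$, so $|\hat{\zeta}-\zeta|\to0$ and
$|\zeta|\to a_{t}$. Eq.~\ref{se} follows by the same induction.

Lesieur \emph{et al.}~\cite{Lesieur} proved that
\[
\frac{I(\bB;X)}{N}\to\min_{0\leq q\leq1}\left[I(0,\gamma(q))
-\frac{(1-q)\gamma(q)}{2}+\frac{1}{2}\int_{q}^{1}\gamma\right].
\]
(Entries with a repeated index carry $O(1)$ information.) This is
eq.~\ref{entropy} with $x_{0}=\gamma(q)$. Finally $\gamma'(0)=0$, so the
proof of Theorem~\ref{window}(a) applies.
\end{proof}

\section{Conclusions}
\label{conclusions}

We have optimized over all data-independent ways of noising a binary
vector, for samplers that use $o(N/\ln N)$ products and $e^{o(N)}$ steps.
No correlation or nonlinearity in the noise gives a smaller variational
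loss than independent spin flips. For unbiased, sufficiently oblate data,
and in the planted $p$-spin model, the loss exceeds the entropy before the
spinodal point. For these samplers, the obstacle predicted in~\cite{Ghio}
can be pushed back by a better noise, but it cannot be removed.

The limits of these results should be kept in mind. The lower bounds
concern the law of the whole generated path. They do not exclude a
procedure that follows the wrong path and still ends with the right law.
They also do not cover samplers that make a fresh pass over the data for
each of the $N$ spins. The positive result gives a small relative entropy
per spin, which is weaker than closeness in total variation. For adaptive
noise we have proved failure near the spinodal, and the exact optimum
remains open.

\section*{Appendix}

We derive eq.~\ref{entropy} for $0<A<1$. The ratio $w(b)$ of the densities
of ${\cal N}(B,1-A)$ and ${\cal N}(0,1)$ is bounded. Take a small $\omega>0$
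and $\lfloor\alpha N/\omega\rfloor$ standard Gaussian vectors $\bm{\xi}$.
Label each of them $1$ with probability
$\omega\,w(\bB\cdot\bm{\xi}/\sqrt{N})$, and $0$ otherwise.

This is a generalized linear model with Gaussian design, binary prior and
integer-valued labels. The replica formula proved in~\cite{BKMMZ} states
that its mutual information per component converges to
\begin{equation}
\label{glm}
\inf_{0\leq q\leq1}\,\sup_{x\geq0}\left[I(0,x)-\frac{x(1-q)}{2}
+\frac{\alpha}{\omega}\,I_{\rm out}(q)\right].
\end{equation}
Here $I_{\rm out}(q)$ is the mutual information between $z'$ and the label,
given $z$, when the projection is $\sqrt{q}\,z+\sqrt{1-q}\,z'$ with $z,z'$
independent standard Gaussians.

The labels alone are independent of $\bB$. Given the labels and $\bB$, the
vectors labelled $1$ are $\alpha N+O(\sqrt{N})$ independent patterns with
law~\ref{model}, and each carries $O(1)$ information. The other vectors
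have density $(1-\omega w)/(1-\omega)$ relative to the standard Gaussian,
so each carries $O(\omega^{2})$. Hence eq.~\ref{glm} differs from
$I(\bB;X)/N$ by $O(\omega)+o(1)$.

Let $w_{q}(z)$ be the average of $w(\sqrt{q}\,z+\sqrt{1-q}\,z')$ over $z'$.
It is the ratio of the densities of ${\cal N}(\sqrt{q}B,1-Aq)$ and
${\cal N}(0,1)$. Therefore
\[
\alpha\int{\cal D}z\,w_{q}\ln w_{q}
=\frac{\alpha}{2}\left[q(B^{2}-A)-\ln(1-Aq)\right]
=\frac{1}{2}\int_{0}^{q}\gamma .
\]
Expanding the binary entropy gives
$I_{\rm out}(q)=\omega\int{\cal D}z\,(w\ln w-w_{q}\ln w_{q})+O(\omega^{2})$,
uniformly in $q$. As $\omega\to0$, the last term of eq.~\ref{glm} thus
tends uniformly to
\[
\frac{1}{2}\int_{q}^{1}\gamma
=\min_{0\leq x_{0}\leq\gamma_{1}}\left[\frac{x_{0}(1-q)}{2}
+\frac{1}{2}\int_{x_{0}}^{\gamma_{1}}(1-\rho(x))\,dx\right],
\]
where the minimum is at $x_{0}=\gamma(q)$. We exchange this minimum with
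the infimum over $q$. Since $I(0,x)$ is concave, with slope
$\eps(0,x)/2\in(0,\frac{1}{2}]$,
\[
\inf_{q}\sup_{x}\left[I(0,x)+\frac{(x_{0}-x)(1-q)}{2}\right]
=I(0,x_{0})=\frac{1}{2}\int_{0}^{x_{0}}\eps(0,x)\,dx .
\]
Subtracting from $\ln2$ gives eq.~\ref{entropy}.

\end{document}
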